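# The Cost of Coherence in Nested Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a budget of $\Gamma$ inner trials, standard nested simulation estimates Expected Shortfall with mean square error of order $\Gamma^{-2/3}$. Multilevel methods reach $\Gamma^{-1}$, but the figures they report need not be subadditive. We show, in two settings, that this sacrifice cannot be avoided. First, under the usual smoothness condition, every consistent estimator that is a coherent function of the simulated losses obeys an asymptotic inequality between bias, variance and budget, and the standard estimator attains it with equality. As a consequence, the larger of a coherent estimator's mean square errors with and without pricing noise is asymptotically at least 47% of that of the optimized standard estimator, and 63% is attainable. Second, in a linear Gaussian model with $m$ observable risk factors and adaptive allocation of trials, the minimax mean square error of reports that are convex in the portfolio weights has order $\Gamma^{-1}+\min(m^2\Gamma^{-2},\Gamma^{-2/3})$. Without convexity it has order $\Gamma^{-1}$ for every $m$.

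JEL Codes: G32, C15
Key words: nested simulation, expected shortfall, coherent risk estimator, jackknife, minimax lower bound

---

A risk simulation is seldom run to obtain one number. The same output supplies figures for individual desks, for combinations of desks and for proposed hedges. Expected Shortfall (ES) suits this use because it is coherent in the sense of Artzner et al. (1999). Merging two books cannot raise their total charge, and minimizing the charge is a convex problem. A firm acts on estimates, however, so it enjoys these properties only if its estimator has them too.

The standard nested estimator does have them. It averages $N$ inner trials in each of $L$ scenarios and reports the ES of those averages. Gordy and Juneja (2008) show that the inner step causes a bias of order $1/N$, which leads to a mean square error of order $\Gamma^{-2/3}$ at the best division of the budget $\Gamma=LN$. They propose jackknifing and dynamic allocation as refinements, and suggest that both extend to ES. Much faster rates have since been obtained. Giles and Haji-Ali (2019) reach the canonical rate for ES by multilevel simulation, and Liang et al. (2026) prove a mean square error of order $\Gamma^{-1}$ with the estimation of the quantile fully accounted for.

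We ask how much of this progress is available to a firm that insists on coherent figures. For estimators built from the simulated losses, the answer is a constant factor. No consistent coherent estimator has a better asymptotic trade-off between sampling variance and inner step bias than the standard one. This holds even with unequal, random or sequentially chosen numbers of trials.

An estimator might also use the risk factors, as regression methods do (Broadie et al., 2015). We study this in a linear Gaussian model with $m$ factors and determine the minimax rate for every $m$. Convexity of the report costs nothing in rate up to $m\asymp\Gamma^{1/2}$. Regression has the best rate among convex reports up to $m\asymp\Gamma^{2/3}$, and beyond that the standard estimator does. In the last regime any procedure that improves on $\Gamma^{-2/3}$ must, for some book and with probability at least $3/4$, rate an equal mix of two portfolios as riskier than both.

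The closest earlier work is of three kinds. Aichele et al. (2025) define and characterize coherent risk estimators for directly observed losses, and we apply their definition to nested samples. Şen et al. (2026) show by example that a multilevel estimator of a convex nested objective can be nonconvex, which leaves open whether another construction could avoid the problem. Wang et al. (2022) prove lower bounds corresponding to $\Gamma^{-2/3}$ for medians and trimmed means. Those bounds require equal allocation and rest on limited smoothness, whereas ours allow any allocation and hold for Gaussian losses. That positivity can obstruct bias correction is a familiar theme in the estimation of variance components (Hill and Thompson, 1978) and long-run covariance matrices (Andrews, 1991). We know of no earlier lower bound over all coherent nested estimators.

Section 1 describes the model. Section 2 gives the inequality for coherent estimators, and Section 3 evaluates it in an example. Section 4 treats observable risk factors. Section 5 shows what is gained by relaxing convexity slightly. Proofs are in the appendix.

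## 1 Model framework

Let $\xi$ be a scenario and $Y=Y(\xi)$ the portfolio loss. An inner trial returns $X=Y+Z$. Given $\xi$, the pricing errors $Z$ of successive trials are i.i.d. with mean zero and variance $\sigma_\xi^2$. Scenarios, together with their trials, are i.i.d. We write $\tilde Y^N$ for the average of $N$ trials in one scenario. Each trial costs one unit, and we do not charge for the outer step.

Let $F$ and $Q$ be the distribution and quantile functions of $Y$, and let $Q_N$ be the quantile function of $\tilde Y^N$. Fix $\alpha\in(0,1)$ and put

$$u=Q(1-\alpha),\qquad \mathrm{ES}=\frac1\alpha\int_{1-\alpha}^1Q(p)\,dp .$$

We measure the effect of pricing error by

$$d_N(y)=\mathrm E[(\tilde Y^N-y)_+]-\mathrm E[(Y-y)_+]\ \ge 0 .$$

**Assumption 1**

1. *$\mathrm E[X^2]<\infty$, the loss $Y$ has a density $f$, and $F$ is strictly increasing near $u$.*
2. *$\sup_{N,y}Nd_N(y)<\infty$, and $Nd_N(y)\to\Theta>0$ as $N\to\infty$ and $y\to u$.*

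The second part follows from Assumption 1 of Gordy and Juneja (2008) whenever their bias coefficient is nonzero. The next lemma is a locally uniform form of their expansion.

**Lemma 1** *Suppose that $(Y,\sqrt N(\tilde Y^N-Y))$ has a density $g_N(y,z)$, differentiable in $y$, with $g_N+|\partial_yg_N|\le p_N(z)$ and $\sup_N\int(1+|z|^3)p_N(z)\,dz<\infty$. Then part 2 of Assumption 1 holds with $\Theta=\frac12f(u)\mathrm E[\sigma_\xi^2\mid Y=u]$, provided this number is positive.*

The constants that govern bias and variance are

$$\theta=\Theta/\alpha,\qquad V=\mathrm{Var}[(Y-u)_+]/\alpha^2 .$$

## 2 Coherent estimation of Expected Shortfall

A real function $\rho$ of an array of losses is *coherent* if it is nondecreasing in each entry and satisfies

$$\rho(x+x')\le\rho(x)+\rho(x'),\qquad \rho(tx)=t\rho(x)\ \ (t\ge0),\qquad \rho(x+s\mathbf 1)=\rho(x)+s\ \ (s\in\mathbb R)$$

for all real arrays. When desks are simulated on common scenarios, the array of a merged book is the sum of the desks' arrays. The first condition then guarantees that the reported charges are subadditive.

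A *coherent scheme* with budget $\Gamma$ starts from a random seed $\omega$, independent of the simulation. The seed determines the number of scenarios $L$, the numbers of trials $N_1,\dots,N_L\ge1$, and a coherent function $\rho$. We require $\mathrm E\sum_\ell N_\ell\le\Gamma$. The estimate is

$$\hat R=\rho\big((X_{\ell i})_{\ell\le L,\,i\le N_\ell}\big).$$

Let $\hat R^0$ be the output of the same scheme under exact pricing, that is, with each $X_{\ell i}$ replaced by $Y_\ell$.

A family of schemes indexed by $\Gamma$ is *consistent* if $\mathrm E[\hat R]\to\mathrm{ES}$ in every model with $\mathrm E[X^2]<\infty$, including models with $Z=0$. No rate or uniformity is required. A scheme may be tuned to one particular model, but it is held fixed when applied to others.

The *standard estimator* takes $N_\ell=N$ and averages the $k=\lceil\alpha L\rceil$ largest scenario means. It is coherent, but its jackknife is not. For example, take $L=N=2$ and $k=1$, let the second scenario have both losses zero, and let the first have losses $(x_1,x_2)$. The two-section jackknife reports $(x_1+x_2)_+-\frac12(x_1)_+-\frac12(x_2)_+$. This is zero at $(4,-2)$ and at $(-2,4)$, but equals 2 at their sum.

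### 2.1 Bias, variance and budget

Define the sampling variance and the inner step bias by

$$v=\mathrm{Var}[\hat R^0],\qquad \Delta=\mathrm E[\hat R]-\mathrm E[\hat R^0].$$

**Proposition 1** *Under Assumption 1, every consistent family of coherent schemes satisfies*

$$\liminf_{\Gamma\to\infty}\ \Gamma\,v\,\Delta\ \ge\ \theta V. \tag{1}$$

The proof is in Appendix A.2. The influence of a loss on ES has a kink at $u$, where its slope rises by $1/\alpha$. A consistent estimator must reproduce this kink, so we can ask what share $\pi_\ell$ of it each scenario carries. Convexity makes every share nonnegative. Scenario $\ell$ then adds about $\pi_\ell\Theta/N_\ell$ or more to the bias, and about $\pi_\ell^2\alpha^2V$ or more to the variance. Hölder's inequality gives (1). Jackknife and multilevel estimators escape the bound by subtracting kinks, which convexity forbids.

The constant in (1) cannot be raised.

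**Proposition 2** *As $L,N\to\infty$, the standard estimator is consistent. Under Assumption 1,*

$$N\Delta\to\theta,\qquad Lv\to V,\qquad L\,\mathrm{Var}[\hat R]\to V,\qquad \mathrm E[\hat R^0]-\mathrm{ES}=o(L^{-1/2}).$$

*In particular, $\Gamma v\Delta\to\theta V$ when $\Gamma=LN$.*

These expansions are essentially known. The first corresponds to equation (13) of Gordy and Juneja (2008), with the factor $1/\alpha$ from their equation (10) restored. Appendix A.3 gives a short proof in the form we need.

### 2.2 Mean square error

Minimizing $\theta^2/N^2+V/L$ subject to $LN=\Gamma$ gives the leading term of the optimized standard estimator's mean square error,

$$M_\Gamma=3\left(\frac{\theta V}{2\Gamma}\right)^{2/3}.$$

A lower bound on mean square error must involve more than one model, because a scheme can be tuned to offset its bias in any single model. Two models are enough. Let

$$\mathcal M=\max\left\{\mathrm E[(\hat R-\mathrm{ES})^2],\ \mathrm E[(\hat R^0-\mathrm{ES})^2]\right\}.$$

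This criterion asks that the scheme remain accurate if the pricing errors are removed. The optimized standard estimator has $\mathcal M\sim M_\Gamma$.

**Proposition 3** *Under Assumption 1, every consistent family of coherent schemes satisfies*

$$\liminf_{\Gamma\to\infty}\mathcal M/M_\Gamma\ \ge\ 3\cdot2^{-8/3}=0.472\ldots$$

*There is such a family, tuned to the model, for which $\mathcal M/M_\Gamma\to2^{-2/3}=0.629\ldots$*

The improvement comes from shrinking the standard estimate slightly toward the sample mean. See Appendix A.4.

### 2.3 Dynamic allocation

Our definition fixes the $N_\ell$ before any loss is observed. For coherent estimators this loses no generality. View a dynamic procedure as reading entries of an infinite array $(x_{\ell i})$, each choice depending on the seed and on the entries already read.

**Lemma 2** *Suppose that, for each seed, a dynamic procedure stops on every real array and its output is a coherent function of that array. Then there is a finite set of entries, depending only on the seed, that determines the output and is read on every input.*

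Such a procedure therefore has the same output as a coherent scheme that costs no more, and Propositions 1 and 3 apply to it. The proof is in Appendix A.5.

## 3 Numerical example

In the baseline Gaussian example of Gordy and Juneja (2008), $Y\sim\mathcal N(0,1.09)$ and the pricing error is an independent standard normal variable. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. With $\alpha=0.01$, $z=\Phi^{-1}(0.99)$ and $s^2=1.09$, we have $\mathrm{ES}\approx2.78$ and

$$\theta=\frac{\phi(z)}{2\alpha s}\approx1.276,\qquad V=\frac{s^2}{\alpha^2}\Big[(1+z^2)\alpha-z\phi(z)-(\phi(z)-z\alpha)^2\Big]\approx22.95 .$$

The table evaluates the leading-order formulas at $\Gamma=2^{16}$. The entries are asymptotic approximations and carry no finite-budget guarantee.

| Scheme | $\sqrt{\mathcal M}$ |
|---|---|
| Standard estimator, $N\approx21$ | 0.105 |
| Shrunken estimator of Proposition 3 | 0.083 |
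| Lower bound for coherent schemes | 0.072 |

## 4 Large portfolio asymptotics

The schemes of Section 2 see only the simulated losses of the portfolio being assessed. A risk engine may also know the scenarios, the composition of the portfolio and the variance of the pricing error. We now grant all of this information, together with the functional form of the loss.

Let $\xi\sim\mathcal N(0,I_m)$. There are $m$ hedging instruments, priced exactly, whose losses are the coordinates of $\xi$. There is also one simulated book with loss $\mu+\beta\cdot\xi$, where $|\mu|\le1$ and $|\beta|\le1$ are unknown and $|\cdot|$ is the Euclidean norm. A trial returns the book's loss plus an independent $\mathcal N(0,1)$ error. Thus the pricing error stays of fixed size as the number of instruments grows.

A portfolio $w=(a,b)\in\mathbb R^m\times\mathbb R$ holds $a$ in the hedges and $b$ in the book. Its ES is

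$$R(w)=b\mu+\kappa|a+b\beta|,\qquad \kappa=\phi(\Phi^{-1}(\alpha))/\alpha .$$

We call $a+b\beta$ the *exposure*. We call $w$ *regular* if $|b|\le1$ and $\frac12\le|a+b\beta|\le2$, which excludes nearly perfect hedges.

A *procedure* observes $\Gamma^2$ independent scenarios free of charge. It then runs $\Gamma$ trials, each in any one of these scenarios, chosen with knowledge of all earlier results. It may randomize. Its output is a *report* $\hat R:\mathbb R^{m+1}\to\mathbb R$, jointly measurable in the data and the portfolio. Its error $\mathcal E$ is given by

$$\mathcal E^2=\sup_{\mu,\beta}\ \sup_{w\text{ regular}}\mathrm E\big[(\hat R(w)-R(w))^2\big].$$

The supremum is outside the expectation, so accuracy is required only for one portfolio at a time. Put

$$\varepsilon=\min\left(m/\Gamma,\ \Gamma^{-1/3}\right).$$

In this section and the next, $\Gamma$ exceeds a threshold that depends only on $\alpha$. All implied constants also depend only on $\alpha$, and we have not tried to optimize them.

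**Proposition 4** *In this model, for every $m\ge1$, the infimum of $\mathcal E^2$ over procedures whose reports are convex in $w$ has exact order $\Gamma^{-1}+\varepsilon^2$. This order is attained by a regression estimator when $m\le\Gamma^{2/3}$ and by the standard estimator when $m\ge\Gamma^{2/3}$.*

Both estimators report an Expected Shortfall computed from one fitted joint distribution of the instruments' losses, so both reports are coherent. The lower bound needs much less than coherence, as the next result shows.

**Proposition 5** *Let $m\ge100\sqrt\Gamma$, and consider any procedure with $\mathcal E\le\kappa\varepsilon/2400$. There is a randomized rule that constructs two portfolios $w^+$ and $w^-$ from the simulation output and has the following property. For $\mu=0$ and some $|\beta|\le1$, with probability at least $3/4$, we have $|w^\pm|\le4$ and*

$$\hat R\left(\frac{w^++w^-}{2}\right)\ \ge\ \max\{\hat R(w^+),\hat R(w^-)\}+\frac{\kappa\varepsilon}{240}. \tag{2}$$

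The rule draws two values of $\beta$ that are equally plausible given the simulation. One portfolio is long the book and is hedged under the first value. The other is short the book and is hedged under the second. An accurate procedure must give full credit to both hedges. In the mix, the book cancels and the disagreement between the hedges remains as an exposure, which an accurate procedure must also report. Appendices A.6 and A.7 contain the proofs.

The two portfolios depend on the simulation output, so (2) makes no claim about a pair fixed in advance. It matters when positions are regrouped or optimized after the simulation has run. For $\alpha<1/2$, the lower bounds also hold for Value-at-Risk, on replacing $\kappa$ with $\Phi^{-1}(1-\alpha)$.

## 5 Jackknife estimation

Without convexity, the dimension has no effect on the rate. Run two trials per scenario, and let $A_\ell$ and $B_\ell$ be the two simulated losses of portfolio $w$ in scenario $\ell$. The two-section jackknife of the squared loss is

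$$2\left(\frac{A_\ell+B_\ell}{2}\right)^2-\frac{A_\ell^2+B_\ell^2}{2}=A_\ell B_\ell .$$

With bars denoting averages over scenarios, define

$$\hat R_J(w)=\bar A+\kappa\sqrt{\big(\overline{AB}-\bar A^2\big)_+}. \tag{3}$$

**Proposition 6** *In the model of Section 4, for every $m$, the infimum of $\mathcal E^2$ over all procedures has exact order $\Gamma^{-1}$, and (3) attains this order. It is also attained by a report that always lies within $O(\Gamma^{-1/3}\sqrt{\log\Gamma})$ of a coherent report, uniformly in $w$.*

The second report clips (3) to a band around the standard estimate (Appendix A.8). For $m\ge\Gamma^{2/3}$, the size of the violation in (2) is therefore sharp up to a factor of order $\sqrt{\log\Gamma}$. Tolerating violations of a sufficiently small multiple of $\Gamma^{-1/3}$ leaves the rate at $\Gamma^{-2/3}$, while tolerating slightly larger ones restores $\Gamma^{-1}$.

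## 6 Conclusion

The rate $\Gamma^{-2/3}$ is usually treated as a defect of the simplest nested estimator. We have shown that it is the best possible for consistent coherent functions of the simulated losses, if they must be accurate both with and without pricing error. It is also the minimax rate for convex reports in a Gaussian model with sufficiently many risk factors. Bias correction remains the right tool for producing a single figure. When figures must aggregate or serve as an objective function, its gain has to be weighed against the loss of subadditivity.

We have not determined the best constant in Proposition 3, which lies between 0.47 and 0.63. Nor have we found the analogue of Proposition 4 for nonlinear books. Our bounds assume independently drawn scenarios and conditionally independent trials, so they do not cover quasi-Monte Carlo sampling.

## A Proofs

### A.1 Proof of Lemma 1

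Since $\mathrm E[(\tilde Y^N-Y)1[Y>y]]=0$, we may subtract this term from $d_N(y)$. The resulting integrand vanishes unless $y$ lies between $Y$ and $\tilde Y^N$, in which case it equals $|\tilde Y^N-y|$. A change of variable gives

$$Nd_N(y)=\int_{\mathbb R}\int_0^1z^2(1-t)\,g_N\big(y-tz/\sqrt N,\,z\big)\,dt\,dz .$$

This is bounded uniformly in $N$ and $y$. By the mean value theorem it differs from $\frac12\int z^2g_N(u,z)\,dz$ by $O(|y-u|+N^{-1/2})$. For every $N$, the function $y\mapsto\int z^2g_N(y,z)\,dz$ is the continuous version of $f(y)\mathrm E[\sigma_\xi^2\mid Y=y]$. ∎

### A.2 Proof of Proposition 1

**Step 1: weights.** Given the seed, let $r(y_1,\dots,y_L)$ be the value of $\rho$ on the array whose $\ell$th row is constant at $y_\ell$. Then $r$ is coherent. Trials within a row are exchangeable, so the conditional mean of each trial, given the seed and all row means, is its own row mean. By Jensen's inequality, $\mathrm E[\hat R]$ is at least the expectation of $r$ at the row means.

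We couple exact and simulated losses through common uniforms, a device familiar from the theory of stochastic orders (Müller and Scarsini, 2001). Let $U_1,U_2,\dots$ be i.i.d. uniform and independent of $\omega$, and take $Y_\ell=Q(U_\ell)$. Then

$$\mathrm E[\hat R]\ge\mathrm E\big[r(Q_{N_1}(U_1),\dots,Q_{N_L}(U_L))\big]. \tag{4}$$

As $r$ is convex and $Y$ has a density, $q=\nabla r(Y_1,\dots,Y_L)$ exists almost surely. Coherence gives

$$q_\ell\ge0,\qquad\sum_\ell q_\ell=1,\qquad r(y)\ge q\cdot y\ \text{ for all }y, \tag{5}$$

with equality at $y=(Y_1,\dots,Y_L)$.

Let $\psi_\ell(y)$ be the expectation of $r$, given $\omega$, when its $\ell$th argument is fixed at $y$ and the others are the $Y_j$. This function is convex and nondecreasing. Let $G_\ell(p)$ be its right derivative at $Q(p)$. Then $G_\ell$ is nondecreasing with values in $[0,1]$. By bounded convergence it is a version of $\mathrm E[q_\ell\mid\omega,U_\ell=p]$.

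Put $G(p)=\mathrm E\sum_\ell G_\ell(p)$. This is nondecreasing and integrates to one. By (5), for square-integrable $h$,

$$\mathrm E\big[r(h(U_1),\dots,h(U_L))\big]\ge\int_0^1Gh,\qquad\text{with equality for }h=Q. \tag{6}$$

**Step 2: consistency forces a kink.** Let $G_*(p)=\alpha^{-1}1[p>1-\alpha]$. For nondecreasing square-integrable $h$, the ES of $h(U)$ is $\int G_*h$. Consistency under exact pricing and (6) give

$$\limsup_{\Gamma\to\infty}\int Gh\le\int G_*h,\qquad \int GQ\to\int G_*Q. \tag{7}$$

Let $H(p)=\int_p^1G$ and $H_*(p)=\int_p^1G_*$. By Helly's theorem, every sequence of budgets tending to infinity has a subsequence along which $H$ converges pointwise. The limit $H_\infty$ is concave, hence continuous on $(0,1)$. Taking $h$ to be an indicator in (7) shows that $H_\infty\le H_*$.

For $a<b$, let $h_1$ be $Q$ clipped to $[a,b]$. The function $Q-h_1$ is nondecreasing, so (7) implies $\liminf\int Gh_1\ge\int G_*h_1$. Now

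$$\int Gh_1=a+\int_a^bH(F(y))\,dy,$$

and likewise for $G_*$. Hence $\int_a^b(H_*-H_\infty)(F(y))\,dy\le0$ for all $a<b$. The integrand is nonnegative, and it is continuous where $0<F(y)<1$. Since $F$ takes every value in $(0,1)$, we obtain $H_\infty=H_*$.

Thus $H\to H_*$ pointwise. Because $G$ is monotone, $G(p)$ lies between the left and right difference quotients of $-H$ at $p$. It follows that $G(p)\to G_*(p)$ for $p\ne1-\alpha$.

For small $\tau>0$, set $p_\pm=1-\alpha\pm\tau$ and $\pi_\ell=G_\ell(p_+)-G_\ell(p_-)\ge0$. We have shown that

$$\mathrm E\sum_\ell\pi_\ell\to1/\alpha. \tag{8}$$

**Step 3: bias.** Let $D_N(p)=\int_p^1(Q_N-Q)$, so that $D_N(0)=D_N(1)=0$. For $0<p<1$, the formula of Rockafellar and Uryasev (2002) states that

$$\int_p^1Q=\min_y\big\{(1-p)y+\mathrm E[(Y-y)_+]\big\},$$

with the minimum attained at $Q(p)$. Applying it to both $Y$ and $\tilde Y^N$ gives

$$D_N(p)\ge d_N(Q_N(p))\ge0. \tag{9}$$

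Also, $\tilde Y^{N+1}$ is the average of its leave-one-out means, each distributed as $\tilde Y^N$. So $d_N(y)$, and hence $D_N(p)$, is nonincreasing in $N$. Let $\delta_N$ be the minimum of $D_N$ on $[p_-,p_+]$.

For $0\le s\le1$, the set $\{p:G_\ell(p)>s\}$ is an interval, possibly empty, from some $p(s)$ to 1. If $G_\ell(p_-)\le s<G_\ell(p_+)$, then $p(s)\in[p_-,p_+]$. Therefore

$$\int_0^1G_\ell\,(Q_N-Q)=\int_0^1D_N(p(s))\,ds\ge\pi_\ell\delta_N .$$

Together with (4) and (5), this yields

$$\Delta\ \ge\ \mathrm E\sum_\ell\int_0^1G_\ell\,(Q_{N_\ell}-Q)\ \ge\ \mathrm E\sum_\ell\pi_\ell\,\delta_{N_\ell}. \tag{10}$$

Fix $0<\Theta'<\Theta$. By Assumption 1, $Q$ is continuous near $1-\alpha$, and $Q_N(p_\pm)\to Q(p_\pm)$ for small $\tau$. By (9), for every sufficiently small $\tau$ there is therefore an $N_0$ such that $\delta_N\ge\Theta'/N$ for $N\ge N_0$. For $N<N_0$, monotonicity gives $\delta_N\ge\Theta'/N_0$.

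Consistency implies $\Delta\to0$. By (10), the scenarios with $N_\ell<N_0$ then contribute $o(1)$ to (8). Writing $\sum'$ for the sum over the other scenarios, we have

$$\mathrm E\sum\nolimits'\pi_\ell\to1/\alpha,\qquad \Delta\ge\Theta'\,\mathrm E\sum\nolimits'\pi_\ell/N_\ell. \tag{11}$$

**Step 4: variance.** Given $\omega$, the centered variables $\psi_\ell(Y_\ell)$ are the projections of $\hat R^0$ on mutually orthogonal subspaces (Hoeffding, 1948). Hence

$$v\ge\mathrm E\sum_\ell\mathrm{Var}[\psi_\ell(Y_\ell)\mid\omega].$$

Let $u_+=Q(p_+)$. The slope of $\psi_\ell$ is nonnegative everywhere and at least $\pi_\ell$ to the right of $u_+$. So

$$|\psi_\ell(y)-\psi_\ell(y')|\ge\pi_\ell\,|(y-u_+)_+-(y'-u_+)_+| .$$

A variance is half the mean squared difference of two independent copies, and therefore

$$v\ge\mathrm{Var}[(Y-u_+)_+]\ \mathrm E\sum\nolimits'\pi_\ell^2. \tag{12}$$

**Step 5: combining the bounds.** Hölder's inequality gives

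$$\Big(\mathrm E\sum\nolimits'\pi_\ell\Big)^3\le\Big(\mathrm E\sum\nolimits'\frac{\pi_\ell}{N_\ell}\Big)\Big(\mathrm E\sum\nolimits'\pi_\ell^2\Big)\Big(\mathrm E\sum\nolimits'N_\ell\Big).$$

The last factor is at most $\Gamma$. By (11) and (12),

$$\liminf\Gamma v\Delta\ge\alpha^{-3}\,\Theta'\,\mathrm{Var}[(Y-u_+)_+].$$

Let $\tau\to0$ and then $\Theta'\to\Theta$. ∎

### A.3 Proof of Proposition 2

The standard estimator is the ES at level $k/L$ of the empirical law of the scenario means. When $\mathrm E[X^2]<\infty$, the expected $L^1$ distance between that law's quantile function and $Q$ tends to zero. This gives consistency.

Let $T$ be the sum of the $k$ largest of $L$ entries, where $k<L$. As a function of the $\ell$th entry $y$,

$$T=(y-t_\ell)_++\text{a term not involving }y, \tag{13}$$

where $t_\ell$ is the $k$th largest of the other entries. Suppose the entries are independent, each distributed as either $Y$ or $\tilde Y^N$. Chebyshev's inequality for the number of entries above $u\pm\tau$ shows that $t_\ell\to u$ in probability, uniformly over $\ell$ and over these choices of distribution.

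*Inner step bias.* Replace exact losses by simulated means one at a time. By (13), $k\Delta=\sum_\ell\mathrm E[d_N(t_\ell)]$. Assumption 1 then gives $N\Delta\to\Theta/\alpha$.

*Variances.* Let all entries be distributed as $W$, where $W$ is $Y$ or $\tilde Y^N$, and put $\nu(t)=\mathrm{Var}[(W-t)_+]$. Since $\tilde Y^N\to Y$ in $L^2$, the function $\nu$ converges uniformly to the bounded continuous function $\mathrm{Var}[(Y-t)_+]$.

The inequality of Efron and Stein (1981) bounds $\mathrm{Var}[T]$ by the sum over $\ell$ of its expected variance given all entries but the $\ell$th. By (13), this is $L\,\mathrm E[\nu(t_1)]$. In the other direction, the expectation of $T$ given its first entry has right slope $P(t_1\le u+\tau)$ at $u+\tau$. The argument of Step 4 gives

$$\mathrm{Var}[T]\ge L\,P(t_1\le u+\tau)^2\,\nu(u+\tau).$$

As $\tau>0$ is arbitrary, $L\,\mathrm{Var}[T/k]\to V$ in both cases.

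*Bias under exact pricing.* There are almost surely no ties, so $L\,P(Y_1>t_1)=k$ and

$$\mathrm E[\hat R^0]-u=\frac Lk\,\mathrm E\big[(Y_1-u)1[Y_1>t_1]\big]=\frac Lk\big(\mathrm E[(Y-u)_+]-B\big),$$

where $B$ is the expectation of $|Y_1-u|$ over the event that $Y_1$ lies between $u$ and $t_1$. Since $Y_1$ and $t_1$ are independent,

$$0\le B\le\tau\,\mathrm E|F(t_1)-F(u)|+\mathrm E|Y-u|\ P(|t_1-u|>\tau).$$

The variable $F(t_1)$ has the Beta$(L-k,k)$ law. So the first term is $\tau\,O(L^{-1/2})$, and for fixed $\tau$ the second is $O(1/L)$. Thus $B=o(L^{-1/2})$. Finally, $L/k=1/\alpha+O(1/L)$ and $\mathrm{ES}=u+\mathrm E[(Y-u)_+]/\alpha$. ∎

### A.4 Proof of Proposition 3

Write $\mathrm E[\hat R^0]-\mathrm{ES}=x\sqrt{\mathcal M}$, where $|x|\le1$. Then $v\le(1-x^2)\mathcal M$ and $0\le\Delta\le(1-x)\sqrt{\mathcal M}$. The maximum of $(1-x^2)(1-x)$ on $[-1,1]$ is $32/27$, attained at $x=-1/3$. Proposition 1 gives

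$$\liminf\Gamma\mathcal M^{3/2}\ge\tfrac{27}{32}\theta V,$$

which is the stated lower bound.

For the upper bound, take $1-\lambda$ times the standard estimator plus $\lambda$ times the mean of all trials, where

$$\lambda=\frac{\theta}{2N(\mathrm{ES}-\mathrm E[Y])},\qquad N\sim\left(\frac{\theta^2\Gamma}{2V}\right)^{1/3},\qquad L=\lfloor\Gamma/N\rfloor .$$

For large $\Gamma$ this is a convex combination of coherent functions. It is consistent because $\lambda\to0$. By Proposition 2, its bias is $\theta/(2N)+o(1/N)$ with pricing error and $-\theta/(2N)+o(1/N)$ without. Both variances are asymptotic to $V/L$. Hence $\mathcal M\sim3(\theta V/(4\Gamma))^{2/3}=2^{-2/3}M_\Gamma$. ∎

### A.5 Proof of Lemma 2

Fix the seed. Let $\rho(x)$ be the output on array $x$, and let $J(x)$ be the finite set of entries read. If $z$ vanishes on $J(x)$, then $\rho(x+tz)=\rho(x)$ for all $t$. For $t>0$,

$$t\rho(z)\le\rho(x+tz)+\rho(-x)=\rho(x)+\rho(-x).$$

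Letting $t\to\infty$ gives $\rho(z)\le0$, and likewise $\rho(-z)\le0$. Subadditivity now gives $\rho(x'+z)=\rho(x')$ for every array $x'$.

So for every $x$, the function $\rho$ depends only on the entries in $J(x)$. In particular it is a function of finitely many entries. Those on which it actually depends belong to every $J(x)$. ∎

### A.6 Proof of Proposition 5

Let $d=\min(m,\lfloor\Gamma^{2/3}\rfloor)$. For large $\Gamma$,

$$d\ge100\sqrt\Gamma,\qquad d^3\le\Gamma^2,\qquad 4d\le\Gamma,\qquad d/\Gamma\ge\varepsilon/2 .$$

All loadings and hedges below are supported on the first $d$ coordinates. Terms $o(1)$ tend to zero as $\Gamma\to\infty$, uniformly in $m$ and in the procedure. Put $t=\kappa\varepsilon/240$, so that $\mathcal E^2/t^2\le0.01$.

**Step 1: residual uncertainty.** Set $\mu=0$, draw $\beta\sim\mathcal N(0,I_d/(4d))$, and run the procedure. Let $\mathcal D$ consist of all scenarios, seeds and trial results. Let $x_j\in\mathbb R^d$ hold the first $d$ coordinates of the scenario used in trial $j$.

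The choice of scenario depends on $\beta$ only through earlier results, so the likelihood is proportional to $\prod_j\phi(X_j-\beta\cdot x_j)$. The posterior is therefore $\mathcal N(\bar\beta,\Lambda^{-1})$, where $\bar\beta$ is a function of $\mathcal D$ and

$$\Lambda=4d\,I_d+\sum_{j\le\Gamma}x_jx_j^\top .$$

Define $S=(\Lambda+\Gamma I_d)^{-1}$. Then $S\preceq\Lambda^{-1}$ and $S\preceq I_d/\Gamma$.

The Chernoff bound $P(\chi_d^2>2d)\le(2/e)^{d/2}$ and a union bound over the $\Gamma^2$ scenarios show that $\max_j|x_j|^2\le2d$ with probability $1-o(1)$. On that event, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}S\ge\frac{d^2}{\operatorname{tr}(\Lambda+\Gamma I_d)}\ge\frac{d^2}{4d^2+3\Gamma d}\ge\frac d{4\Gamma}. \tag{14}$$

**Step 2: the portfolios.** Given $\mathcal D$, draw the following independently of one another and of $\beta$:

$$\beta'\sim\mathcal N(\bar\beta,\Lambda^{-1}-S),\qquad \zeta\sim\mathcal N(0,S),\qquad c\sim\mathcal N(0,I_d/d).$$

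Put $\beta^\pm=\beta'\pm\zeta$ and

$$w^+=(c-\beta^+,\,1),\qquad w^-=(c+\beta^-,\,-1).$$

Their midpoint is $w^0=(c-\zeta,\,0)$.

Given $\mathcal D$, each of $\beta^+$ and $\beta^-$ has the posterior law. So each triple $(\beta^\pm,\mathcal D,c)$ has the law of $(\beta,\mathcal D,c)$, in which $c$ is independent of the other two components. With probability $1-o(1)$,

$$|\beta|\le1,\qquad|\beta^\pm|\le1,\qquad|\zeta|\le1,\qquad\tfrac12\le|c|\le2. \tag{15}$$

On this event $|w^\pm|\le4$.

**Step 3: reports at the endpoints.** Condition on $(\beta^+,c)$. Then $\mathcal D$ is distributed as a simulation with true loading $\beta^+$. The portfolio $w^+$ is fixed, and its exposure under that loading is $c$. The same statements hold for $w^-$ after conditioning on $(\beta^-,c)$. The definition of $\mathcal E$ applies whenever $|\beta^\pm|\le1$ and $\frac12\le|c|\le2$. For each sign, Chebyshev's inequality therefore gives

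$$P\big(\big|\hat R(w^\pm)-\kappa|c|\big|>t\big)\le0.01+o(1). \tag{16}$$

**Step 4: the report at the midpoint.** The midpoint depends on the data, so we use a change of measure. Let $A$ be the set of pairs $(\mathcal D,x)$ with $\big|\hat R(x,0)-\kappa|x|\big|>t$. Conditioning on $(\beta,c)$ as in Step 3 gives $P((\mathcal D,c)\in A)\le0.01+o(1)$.

Given $\mathcal D$, the vector $c-\zeta$ has law $\mathcal N(0,I_d/d+S)$. Let $\lambda_i\le d/\Gamma\le1/4$ be the eigenvalues of $dS$. The likelihood ratio of this law with respect to $\mathcal N(0,I_d/d)$ has second moment

$$\prod_{i\le d}(1-\lambda_i^2)^{-1/2}\le\exp\Big(\sum_i\lambda_i^2\Big)\le\exp(d^3/\Gamma^2)<3 .$$

By the Cauchy–Schwarz inequality,

$$P\big(\big|\hat R(w^0)-\kappa|c-\zeta|\big|>t\big)\le\sqrt{0.03}+o(1). \tag{17}$$

**Step 5: the gap.** Given $\mathcal D$, the variable $|c-\zeta|^2-|c|^2=|\zeta|^2-2c\cdot\zeta$ has mean $\operatorname{tr}S$ and variance

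$$2\operatorname{tr}S^2+\frac{4\operatorname{tr}S}{d}\le\frac{2d}{\Gamma^2}+\frac4\Gamma\le\frac5\Gamma .$$

By (14) and Chebyshev's inequality, it is at least $d/(8\Gamma)$ except with probability at most $320\Gamma/d^2+o(1)\le0.032+o(1)$. On the event (15) we have $|c-\zeta|+|c|\le5$, and so

$$\kappa|c-\zeta|-\kappa|c|\ge\frac{\kappa d}{40\Gamma}\ge3t .$$

Combining this with (16) and (17), both (2) and (15) hold except with probability at most

$$0.02+\sqrt{0.03}+0.032+o(1)<1/4 .$$

This probability is an average over $\beta$, and (15) includes the condition $|\beta|\le1$. Hence some $\beta$ with $|\beta|\le1$ has conditional success probability at least $3/4$. ∎

### A.7 Proof of Proposition 4

*Lower bound.* Take $\beta=0$ and $\mu=\pm\Gamma^{-1/2}$, and let $w=(a,1)$ with $|a|=1$. Whatever the allocation, the trials are i.i.d. $\mathcal N(\mu,1)$. The two values of $\mu$ cannot be distinguished with average error probability below $\Phi(-1)$, and the two values of $R(w)$ differ by $2\Gamma^{-1/2}$. So every procedure has

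$$\mathcal E^2\ge\Phi(-1)/\Gamma. \tag{18}$$

If $m<100\sqrt\Gamma$, then $\varepsilon^2\le10^4/\Gamma$ and (18) suffices. Otherwise Proposition 5 gives $\mathcal E>\kappa\varepsilon/2400$ as well, because a convex report cannot satisfy (2).

For the upper bounds, fix a regular $w$ with exposure $c$. The letter $C$ denotes constants that depend only on $\alpha$.

*Regression.* Run one trial in each of $\Gamma$ scenarios. Let $\hat\mu$ and $\hat\beta$ be the averages of $X_\ell$ and $X_\ell\xi_\ell$, which are the regression estimates that use the known factor covariance. Report $b\hat\mu+\kappa|a+b\hat\beta|$.

Put $\delta=\hat\beta-\beta$. For any unit vector $x$, the variable $x\cdot\delta$ is an average of $\Gamma$ centered i.i.d. variables with bounded fourth moments. Thus $\mathrm E[(x\cdot\delta)^2]\le C/\Gamma$ and $\mathrm E[(x\cdot\delta)^4]\le C/\Gamma^2$. It follows that

$$\mathrm E|\delta|^4\le m\sum_i\mathrm E[\delta_i^4]\le Cm^2/\Gamma^2 .$$

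Also $\mathrm E[(\hat\mu-\mu)^2]\le2/\Gamma$, and

$$\big||c+b\delta|-|c|\big|\le\frac{2|c\cdot\delta|+|\delta|^2}{|c|}.$$

Hence $\mathcal E^2\le C(\Gamma^{-1}+m^2\Gamma^{-2})$.

*Standard estimator.* Take $L=\lceil\Gamma^{2/3}\rceil$ and $N=\lfloor\Gamma/L\rfloor$, and call the report $\hat R_S$. The scenario means for $w$ are i.i.d. $\mathcal N(b\mu,s^2)$ with $s^2=|c|^2+b^2/N$, so $0\le s-|c|\le1/N$. Thus $\hat R_S(w)=b\mu+s\hat\kappa$, where $\hat\kappa$ is the average of the $k$ largest of $L$ independent standard normals.

By Appendix A.3, $\mathrm E[\hat\kappa]-\kappa=o(L^{-1/2})$. Moreover, $\hat\kappa$ is a $k^{-1/2}$-Lipschitz function of those normals. Gaussian concentration (Boucheron et al., 2013) gives $P(|\hat\kappa-\mathrm E\hat\kappa|>x/\sqrt k)\le2e^{-x^2/2}$. Consequently,

$$P\big(|\hat R_S(w)-R(w)|>C\Gamma^{-1/3}(1+x)\big)\le2e^{-x^2/2},\qquad x\ge0. \tag{19}$$

Integrating gives $\mathcal E^2\le C\Gamma^{-2/3}$. ∎

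### A.8 Proof of Proposition 6

The lower bound is (18). For the upper bound, use $\lfloor\Gamma/2\rfloor$ scenarios in (3), and fix a regular $w$ with exposure $c$. The variables $A_\ell$ and $B_\ell$ are normal with mean $b\mu$ and variance at most 5, and $\mathrm E[A_\ell B_\ell]=b^2\mu^2+|c|^2$. So $\bar A$ estimates $b\mu$, and $\overline{AB}-\bar A^2$ estimates $|c|^2$, each with mean square error $O(1/\Gamma)$. Since $\big|\sqrt{x_+}-|c|\big|\le\big|x-|c|^2\big|/|c|$ for all real $x$, the report $\hat R_J$ has $\mathcal E^2=O(1/\Gamma)$.

Now divide the budget equally between $\hat R_J$ and $\hat R_S$, adjusting the constant $C$ in (19) accordingly. Put $\eta=C\Gamma^{-1/3}(1+\sqrt{2\log\Gamma})$. Let $\hat R(w)$ be the projection of $\hat R_J(w)$ on the interval $[\hat R_S(w)-\eta,\ \hat R_S(w)+\eta]$. This report is everywhere within $\eta$ of the coherent report $\hat R_S$.

Projection is 1-Lipschitz, so

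$$|\hat R(w)-R(w)|\le|\hat R_J(w)-R(w)|+\big(|\hat R_S(w)-R(w)|-\eta\big)_+ .$$

By (19), the last term has second moment at most $4C^2\Gamma^{-5/3}$ for regular $w$. Hence $\mathcal E^2=O(1/\Gamma)$. ∎
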